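# Rank inflation under zero-padding in local tensor-train surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Local tensor-train (TT) surrogates store a Taylor polynomial in $N$ variables by zeroing the entries of total degree above $p$ in a coefficient tensor. We determine how much this zero-padding can inflate the TT rank. At relative Frobenius tolerance $\varepsilon$, the worst inflation factor over all degrees and all tensors is
$$\bigl(1+O(\varepsilon^{2/5})\bigr)\,\frac{N-1}{\pi^2\varepsilon^2},$$
uniformly in $N$. Each unfolding on its own is inflated by at most $1/(\pi^2\varepsilon^2)+2$, so the factor $N-1$ cannot be seen at any single cut. The upper bound follows from a sharp singular-value inequality for triangular truncation. For the lower bound, we show that zero-padding can simulate any monotone branching program, and we exhibit a program whose errors at different cuts add up. Linear growth requires large degrees, since the inflation is also $O(\varepsilon^{-2}\log^2(p+1))$. For separable tensors it is bounded in terms of $\varepsilon$ alone.

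## 1 Introduction

Classical surrogates replace repeated evaluations of a trained quantum model by evaluations of a classical function, either on the whole input space [2] or on a small patch [3]. Nair and Ferrie [1] build local surrogates in the TT format [4]. Their certificate is a Taylor polynomial indexed by the simplex $|\alpha|\le p$, while a tensor train is indexed by the box $\{0,\dots,p\}^N$. They fill the rest of the box with zeros and test numerically whether this harms compressibility. Their non-separable families show no systematic inflation, and their separable families show a median inflation factor of four [1, Sec. 9.1].

We ask for the worst case of this experiment. *At a fixed tolerance, by what factor can zero-padding multiply the TT rank? Is the factor bounded?*

For exact ranks the answer is classical. A bond can carry the running degree, at the cost of a factor $p+1$. This counter underlies the particle-number projectors of Muth [5] and the block-sparse trains of Bachmayr et al. [6] and Götte et al. [7].

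Approximate TT ranks are usually bounded one unfolding at a time, as in Shi and Townsend [8]. On an unfolding, zero-padding is a triangular truncation. The weak-type estimate of Matsaev and Gohberg–Krein [9] bounds the $j$-th singular value of such a truncation by $C/j$ times the nuclear norm of the original matrix. Combined with TT-SVD, it gives inflation $O(N/\varepsilon^2)$. This argument cannot give the right constant, because $C\ge1$ already for $1\times1$ matrices. It also leaves open whether the factor $N$ is real or only comes from summing over cuts. We find the constant and prove that the full factor occurs.

## Framework overview

Let $\rho(N,p,\varepsilon)$ be the worst inflation factor (Definition 2.2).

**Degree-free upper bound** (Theorem 3.1). For every $p$,
$$\rho(N,p,\varepsilon)\le\frac{N-1}{\pi^2\varepsilon^2}+2 .$$
The proof expands the rows of an unfolding in ordered products of matrix exponentials. These products come from the theory of triangular operator models [10].

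**Dimension-free upper bounds** (Theorems 3.2 and 3.3). Maurey's sampling argument [11] gives $\rho=O(\varepsilon^{-2}\log^2(p+1))$ for every $N$. For separable tensors the dependence on $p$ disappears as well.

**Matching lower bound** (Theorem 5.2). For every $N$ and all sufficiently large $p$,
$$\rho(N,p,\varepsilon)\ge\bigl(1-C\varepsilon^{2/5}\bigr)\frac{N-1}{\pi^2\varepsilon^2}.$$
We embed monotone branching programs, in the sense of Meka and Zuckerman [13], into zero-padded trains. The embedding uses Jakobsen's increasing sequences with indistinguishable subsequences [14]. A related tower-type phenomenon occurs in private learning of thresholds [15]. The program we embed is a discrete relative of Arratia's coalescing flow [16], whose noise sensitivity [17] suggested this choice.

## 2 Embedding Scheme

Throughout, $N\ge2$, $p\ge1$ and $0<\varepsilon<1$. The letter $C$ denotes absolute constants that may change between occurrences. We write $\|\cdot\|_*$ for the nuclear norm and $\log^*$ for the iterated logarithm.

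**Definition 2.1** (TT rank and approximation error). A real tensor has $\operatorname{rank_{TT}}(A)\le K$ if $A[\alpha]=G_1[\alpha_1]\cdots G_N[\alpha_N]$ for matrices with at most $K$ rows and columns. Equivalently, each unfolding $A^{\langle t\rangle}$, with rows indexed by $(\alpha_1,\dots,\alpha_t)$, has rank at most $K$. Define
$$\operatorname{err}_K(A):=\min\{\|A-B\|_F:\operatorname{rank_{TT}}(B)\le K\}.$$

**Definition 2.2** (Zero-padding and rank inflation). For $A\neq0$ indexed by $\{0,\dots,p\}^N$, let $A_\Delta[\alpha]:=\mathbf 1[|\alpha|\le p]\,A[\alpha]$. Following the common-scale criterion of [1], define
$$\chi_\Delta(\varepsilon):=\min\{K:\operatorname{err}_K(A_\Delta)\le\varepsilon\|A\|_F\},\qquad 
\rho(N,p,\varepsilon):=\max_{A\ne0}\frac{\chi_\Delta(\varepsilon)}{\operatorname{rank_{TT}}(A)} .$$

**Lemma 2.1** (TT-SVD error bound [4, Thm. 2.2]). *For every tensor $A$ of order $N$ and every integer $K\ge1$,*
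$$\operatorname{err}_K(A)^2\le\sum_{t=1}^{N-1}\sum_{j>K}\sigma_j\bigl(A^{\langle t\rangle}\bigr)^2 .$$

## 3 Upper Bounds on Rank Inflation

### 3.1 A degree-free bound

We begin with a single unfolding.

**Lemma 3.1** (Singular-value tail of a triangular truncation). *Let $A$ be a real matrix of rank at most $\chi$. Form $\widetilde A$ by keeping the first $J_l$ entries of each row $l$ and zeroing the rest, where the $J_l$ are arbitrary. Then for every integer $K>\chi$,*
$$\sum_{j>K}\sigma_j(\widetilde A)^2\le\frac{\|A\|_*^2}{\pi^2(K-\chi)} .$$

*Proof.* Delete zero columns. By the singular value decomposition, $A_{lj}=v_j^\top u_l$ with $u_l,v_j\in\mathbb R^\chi$ and
$$\sum_l|u_l|^2=\sum_j|v_j|^2=a:=\|A\|_*.$$
Put $a_j=|v_j|^2>0$ and $U_0=I$, and define
$$U_j(\xi):=e^{i\xi v_1v_1^\top}\cdots e^{i\xi v_jv_j^\top},\qquad 
s_j(\xi):=\frac{e^{i\xi a_j}-1}{i\xi a_j},\qquad e_j:=s_j\,U_{j-1}v_j .$$

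We claim that the $e_j$ are orthonormal in $L^2(\mathbb R,\frac{d\xi}{2\pi};\mathbb C^\chi)$. For real $\xi$ the $U_j$ are unitary, so
$$|e_j(\xi)|^2=a_j|s_j(\xi)|^2\le a_j, \tag{1}$$
and Plancherel's theorem gives $\|e_j\|=1$. For $m<j$, the identity $\overline{s_m}\,e^{i\xi a_m}=s_m$ gives
$$e_m(\xi)^*e_j(\xi)=s_m(\xi)s_j(\xi)\;v_m^\top e^{i\xi v_{m+1}v_{m+1}^\top}\cdots e^{i\xi v_{j-1}v_{j-1}^\top}v_j .$$
The right side is entire and is $O(|\xi|^{-2})$ in the closed upper half-plane. Its integral over $\mathbb R$ therefore vanishes, which proves the claim.

Let $V$ be the isometry $x\mapsto\sum_jx_je_j$. Since $U_j-U_{j-1}=i\xi\,e_jv_j^\top$, the image of the $l$-th row $x^{(l)}$ of $\widetilde A$ telescopes:
$$(Vx^{(l)})(\xi)=\frac{U_{J_l}(\xi)u_l-u_l}{i\xi}. \tag{2}$$

Set $R=\pi(K-\chi)/a$. Let $\Pi$ be the orthogonal projection onto the sum of two orthogonal subspaces: the functions supported in $[-R,R]$, and the functions $\mathbf 1[|\xi|>R]\,c/\xi$ with $c\in\mathbb C^\chi$. The matrix $M=V^*\Pi V$ satisfies $0\le M\le I$, and (1) gives $\operatorname{Tr}M\le aR/\pi+\chi=K$. By (2),
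$$\|(I-\Pi)Vx^{(l)}\|^2\le\int_{|\xi|>R}\frac{|u_l|^2}{\xi^2}\frac{d\xi}{2\pi}=\frac{|u_l|^2}{\pi R}.$$
Ky Fan's maximum principle now yields
$$\sum_{j>K}\sigma_j(\widetilde A)^2\le\operatorname{Tr}\bigl[(I-M)\widetilde A^\top\widetilde A\bigr]\le\frac{a}{\pi R}=\frac{a^2}{\pi^2(K-\chi)}.\qquad\blacksquare$$

**Theorem 3.1** (Degree-free bound). *Let $A$ have order $N$, arbitrary mode sizes, and TT rank at most $\chi$. Let $\omega_1,\dots,\omega_N$ be real functions, let $\lambda\in\mathbb R$, and put $\widetilde A[\alpha]=\mathbf 1[\sum_t\omega_t(\alpha_t)\le\lambda]\,A[\alpha]$. Then for every integer $K>\chi$,*
$$\operatorname{err}_K(\widetilde A)^2\le\frac{(N-1)\chi}{\pi^2(K-\chi)}\|A\|_F^2 .$$
*In particular, $\rho(N,p,\varepsilon)\le(N-1)/(\pi^2\varepsilon^2)+2$.*

*Proof.* In the $t$-th unfolding, sort the columns by $\sum_{j>t}\omega_j(\alpha_j)$. The mask then keeps an initial segment of each row. Apply Lemmas 3.1 and 2.1, using $\|A^{\langle t\rangle}\|_*^2\le\chi\|A\|_F^2$. For the last claim take $K=\chi+\lceil (N-1)\chi/(\pi^2\varepsilon^2)\rceil$. $\blacksquare$

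The general weights cover anisotropic total degrees and hyperbolic crosses, as well as the simplex.

### 3.2 Dimension-free bounds

**Theorem 3.2** (Logarithmic dependence on the degree). *For every $N$,*
$$\rho(N,p,\varepsilon)\le2\left\lceil\varepsilon^{-2}\bigl(1+\ln(2p+1)\bigr)^2\right\rceil .$$

*Proof.* The Dirichlet kernel $D(\theta)=\sum_{|j|\le p}e^{ij\theta}$ satisfies
$$\mathbf 1[|\alpha|\le p]=\int_{-\pi}^{\pi}D(\theta)\cos(\theta|\alpha|)\frac{d\theta}{2\pi},\qquad 
\Lambda:=\int_{-\pi}^{\pi}|D(\theta)|\frac{d\theta}{2\pi}\le1+\ln(2p+1),$$
where we used $|D(\theta)|\le\min(2p+1,\pi/|\theta|)$. Draw $\theta$ with density proportional to $|D|$. The random tensor $\Lambda\operatorname{sgn}(D(\theta))\cos(\theta|\alpha|)A[\alpha]$ has mean $A_\Delta$, norm at most $\Lambda\|A\|_F$, and TT rank at most $2\operatorname{rank_{TT}}(A)$. The average of $\lceil\Lambda^2/\varepsilon^2\rceil$ independent copies has expected squared error at most $\varepsilon^2\|A\|_F^2$. $\blacksquare$

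**Theorem 3.3** (Separable tensors). *If $\operatorname{rank_{TT}}(A)=1$, then $\chi_\Delta(\varepsilon)\le C\varepsilon^{-16}$ for all $N$ and $p$.*

*Proof.* Normalize $A=a_1\otimes\cdots\otimes a_N$ with unit vectors $a_t$. Let $X_t$ be independent with $\mathbb P(X_t=j)=a_t[j]^2$, and put $S=\sum_tX_t-p-\frac12$. Entrywise multiplication by $A$ does not increase TT rank. After rescaling $\varepsilon$, it therefore suffices to approximate $\mathbf 1[S<0]$, with mean-square error $O(\varepsilon^2)$, by a function of TT rank $O(\varepsilon^{-16})$.

Let $Y_t$ be $X_t$ minus a median. Let $w\ge1$ be the least number with $\sum_t\mathbb E\min(1,Y_t^2/w^2)\le\varepsilon^{-4}$. We claim that $\mathbb P(|S|<w/2)\le C\varepsilon^2$. If $w=1$, the event is empty. Otherwise the sum equals $\varepsilon^{-4}$, and we use Esseen's inequality [12],
$$\sup_x\mathbb P(x\le S\le x+w)\le C\Bigl(\sum_t\mathbb E\min\bigl(1,(X_t-X_t')^2/w^2\bigr)\Bigr)^{-1/2},$$
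where $X_t'$ is an independent copy of $X_t$. The claim follows because $\mathbb P(|Y_t|\ge y)\le2\,\mathbb P(|X_t-X'_t|\ge y)$.

Say that site $t$ *jumps* if $|Y_t|>w$. Write $S=G+J$, where $G$ is the centered sum of the $Y_t\mathbf 1[|Y_t|\le w]$, and $J$ is a constant plus the sum of the $Y_t\mathbf 1[|Y_t|>w]$. With $R=w\varepsilon^{-3}$, Chebyshev's inequality gives $\mathbb P(|G|>R)\le\varepsilon^2$.

Take a Fejér mean $\tau$ of degree $O(\varepsilon^{-4})$ of the square wave with period $8R$, such that $0\le\tau\le1$ and $|\tau(x)-\mathbf 1[x<0]|\le\varepsilon$ for $w/2\le|x|\le2R$. Then
$$\mathbf 1[J<-R]+\bigl(\mathbf 1[J\le R]-\mathbf 1[J<-R]\bigr)\tau(S)$$
approximates $\mathbf 1[S<0]$ with mean-square error $O(\varepsilon^2)$. Since $\tau(S)$ has TT rank $O(\varepsilon^{-4})$, it remains to approximate a threshold of $J$ with rank $O(\varepsilon^{-12})$.

The jump probabilities sum to at most $\varepsilon^{-4}$. Split the sites greedily into $O(\varepsilon^{-10})$ consecutive groups, each being a single site or having total jump probability at most $\varepsilon^6$. Treat the vector of jump values in each group as one index. Apply Theorem 3.1 to the rank-one tensor of square roots of the probabilities of these indices. This gives an approximation of the threshold of rank $O(\varepsilon^{-12})$, with one core per group.

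Set this approximation to zero whenever some group has two jumps, which adds at most $\varepsilon^6\varepsilon^{-4}$ to the mean-square error. The result is a train over the original sites with at most twice the rank. Indeed, one extra bit records whether the current group has jumped, and the group's core is applied at the jump, or at the end of the group if there is none. $\blacksquare$

## 4 Monotone Programs as Zero-Padded Tensor Trains

We now turn to the lower bound, and write $T:=N-1$.

**Definition 4.1** (Monotone program). A monotone program has independent, finitely valued inputs $z_1,\dots,z_N$.

1. The input $z_1$ determines an integer state $u_1$.
2. For $2\le t\le T$, the input $z_t$ determines a nondecreasing integer-valued map $h_t$ on the possible values of $u_{t-1}$, and $u_t=h_t(u_{t-1})$.
3. The input $z_N$ determines an integer $v$, and the output is $f(z)=\mathbf 1[u_T\le v]$.

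Its *width* is the largest number of possible values of any $u_t$.

**Definition 4.2** (Lift). A lift of the inputs consists of a set $\Sigma$ of size $\chi$, permutations $\pi_t(z_t)$ of $\Sigma$ for $2\le t\le T$, and a choice of the basis vectors below. Put $s_t=\pi_t(z_t)s_{t-1}$. For any real function $f$ of the inputs, define
$$A^f:=\sum_{z}\sum_{s_1\in\Sigma}\sqrt{\frac{\mathbb P(z)}{\chi}}\;f(z)\;e_{(z_1,s_1)}\otimes e_{z_2}\otimes\cdots\otimes e_{z_T}\otimes e_{(z_N,s_T)} .$$
In each mode, distinct labels are assigned distinct standard basis vectors of $\mathbb R^{p+1}$.

The map $f\mapsto A^f$ is linear, with $\|A^f\|_F^2=\mathbb Ef^2$. For the constant function $1$, the tensor $A^1$ has norm one and TT rank at most $\chi$, because bond $t$ need only carry $s_t$.

We will choose the lift so that zero-padding $A^1$ runs the program. The tool is the following result of Jakobsen. Appendix A gives a version of his construction with the size bounds we need.

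**Lemma 4.1** (Indistinguishable subsequences [14]). *Let $m\ge1$ and $R\ge2$ be integers. There are random integers $1\le X_1<\dots<X_m\le M$, defined on a finite uniform probability space $\Sigma$, such that any two subsequences of equal length have total variation distance at most $2m^2/R$. Moreover, $\log^*(M|\Sigma|)\le C(m+\log^*R)$.*

**Theorem 4.1** (Embedding). *Let $f$ be the output of a monotone program of width $W$ whose inputs take at most $Q$ values each, and let $0<\eta<1$. If $\log^*p\ge C(W+\log^*(NQ/\eta))$, then there is a lift with*
$$\|(A^1)_\Delta-A^f\|_F^2\le\eta .$$

*Proof.* Relabel the states in order and extend the maps monotonically. We may then assume that each $h_t$ maps $\{1,\dots,W\}$ to itself and that $v\in\{0,\dots,W\}$.

Apply Lemma 4.1 with $m=4W$ and $R=\lceil64NW^2/\eta\rceil$, so that the distances are at most $\delta:=\eta/(2N)$. An increasing $2W$-tuple $x$ defines ordered disjoint intervals $I_u(x)=[x_{2u-1},x_{2u}]$ for $1\le u\le W$. For $s\in\Sigma$, put $x(s)=(X_1(s),\dots,X_{2W}(s))$.

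*Permutations.* Fix a nondecreasing map $h$. There is a partition of $\{1,\dots,4W\}$ into sets $P,P'$ of size $2W$ such that the corresponding subsequences satisfy
$$I_u(X_P)\subseteq I_{h(u)}(X_{P'})\quad\text{for all }u.$$
To obtain it, assign the positions from left to right. For each $j=1,\dots,W$, give one position to $P'$, then $2|h^{-1}(j)|$ positions to $P$, then one more to $P'$.

The laws of $x$ and $X_P$ are $\delta$-close. Hence some permutation $\sigma_P$ of $\Sigma$ satisfies $x(\sigma_Ps)=X_P(s)$ outside a fraction $\delta$ of $\Sigma$. Define $\sigma_{P'}$ in the same way and set $\pi_h=\sigma_{P'}\sigma_P^{-1}$. Outside a fraction $2\delta$ of $\Sigma$,
$$I_u(x(s))\subseteq I_{h(u)}(x(\pi_hs))\quad\text{for all }u. \tag{3}$$

Take $\pi_t(z_t)=\pi_{h_t}$, and define
$$\ell:=\min I_{u_1}(x(s_1)),\qquad a:=\max I_v(x(s_T)),$$
with $a=0$ when $v=0$. For fixed $z$ and uniform $s_1$, each $s_t$ is uniform. So (3) holds at every step except with probability $2N\delta=\eta$. In that case $\ell\in I_{u_T}(x(s_T))$, and therefore $\ell\le a$ exactly when $u_T\le v$.

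*Basis vectors.* Number the labels in each mode by distinct integers in $\{0,\dots,Q\chi-1\}$, and put $L=NQ\chi$. In a middle mode, let the index $\alpha_t$ be the number of the label. In the first mode add $L\ell$ to the number, and in the last mode add $L(M-a)$. This is well defined, since $\ell$ depends only on $(z_1,s_1)$ and $a$ only on $(z_N,s_T)$.

With $p_0=L(M+1)-1$, all indices lie in $\{0,\dots,p_0\}$, and $|\alpha|\le p_0$ exactly when $\ell\le a$. This proves the claim for $p=p_0$. For $p>p_0$, also add $p-p_0$ to the first index. The size bound in Lemma 4.1 gives the stated condition on $p$. $\blacksquare$

## 5 Lower Bounds via Coalescing Random Walks

### 5.1 Error forms

An approximation of $A^f$ with rank $k\chi$ may use the bond states in any way. The next lemma averages them out and leaves constraints involving only $k$ and the program. Write $\mu_t$ for the law of $u_t$, and $\mathbf 1_{\le v}$ for the indicator of $(-\infty,v]$.

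**Lemma 5.1** (Error forms). *Let $f$ be the output of a monotone program, fix any lift, and let $\operatorname{rank_{TT}}(B)\le k\chi$. There are quadratic forms $E_t$ on $L^2(\mu_t)$, for $1\le t\le T$, such that:*

- (a) *$0\le E_t(\phi)\le\|\phi\|^2_{L^2(\mu_t)}$, and $E_t(1)=0$;*
- (b) *$\sum_i(1-E_t(\phi_i))\le k+1$ for every orthonormal family $(\phi_i)$;*
- (c) *$E_t(\phi)\ge\mathbb E\,E_{t-1}(\phi\circ h_t)$ for $t\ge2$;*
- (d) *$\|A^f-B\|_F^2\ge\mathbb E\,E_T(\mathbf 1_{\le v})$.*

*Proof.* Let $\mathcal V_t$ be the sum of the column spaces of the $t$-th unfoldings of $B$ and $A^1$. Then $\dim\mathcal V_t\le(k+1)\chi$ and $\mathcal V_t\subseteq\mathcal V_{t-1}\otimes\mathbb R^{p+1}$. For $s\in\Sigma$, define
$$J_t(s,\phi):=\sum_{z_1,\dots,z_t}\sqrt{\mathbb P(z_1,\dots,z_t)}\;\phi(u_t)\;e_{(z_1,s_1)}\otimes e_{z_2}\otimes\cdots\otimes e_{z_t},$$
where $s_1$ is the unique element that leads to $s_t=s$. Then $\langle J_t(s,\phi),J_t(s',\phi')\rangle=\delta_{ss'}\langle\phi,\phi'\rangle_{L^2(\mu_t)}$. Set
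$$E_t(\phi):=\frac1\chi\sum_{s\in\Sigma}\operatorname{dist}\bigl(J_t(s,\phi),\mathcal V_t\bigr)^2 .$$

Each $J_t(s,1)$ is proportional to a column of the $t$-th unfolding of $A^1$, which gives (a). The vectors $J_t(s,\phi_i)$ are orthonormal, so their squared projections onto $\mathcal V_t$ sum to at most $\dim\mathcal V_t$. This gives (b).

For (c), enlarge $\mathcal V_t$ to $\mathcal V_{t-1}\otimes\mathbb R^{p+1}$, use
$$J_t(s,\phi)=\sum_{z_t}\sqrt{\mathbb P(z_t)}\;J_{t-1}\bigl(\pi_t(z_t)^{-1}s,\;\phi\circ h_t\bigr)\otimes e_{z_t},$$
and average over $s$.

Finally, column $(z_N,s)$ of the last unfolding of $A^f$ is $\sqrt{\mathbb P(z_N)/\chi}\,J_T(s,\mathbf 1_{\le v})$. The corresponding column of $B$ lies in $\mathcal V_T$, which gives (d). $\blacksquare$

### 5.2 A program whose errors add

Fix a real number $k$ with $\kappa:=(k/T)^{1/5}\ge2$. Put $b=\lceil\kappa^2\rceil$ and $w=b\lceil\kappa\sqrt T\rceil$. Then
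$$\kappa k\le w^2\le16\kappa k,\qquad \frac{w^2}{b}\le\frac{8k}{\kappa},\qquad \frac{b\sqrt T}{w}\le\frac1\kappa. \tag{4}$$

**Definition 5.1** (Coalescing program). Divide $\mathbb Z$ into *cells* $\{cw,\dots,cw+w-1\}$, indexed by $c\in\mathbb Z$. In every cell $c$, draw uniform points $a_c$ and $y_c$, all independently. Let $h$ be the nondecreasing map that sends $(a_{c-1},a_c]$ to $y_c$.

Let $u_1$ be uniform on the cells $0,\dots,w-1$, and let $h_2,\dots,h_T$ be independent copies of $h$. Put $q=(w-1)/(2w)$, and let $\bar c$ be an integer nearest to $(T-1)q$. The threshold $v$ is uniform on the union $V$ of the cells $\bar c,\dots,\bar c+w-1$. The inputs are $z_1=u_1$, $z_N=v$, and the restrictions of the $h_t$ to the finitely many possible values of $u_{t-1}$.

**Lemma 5.2** (Properties of the coalescing maps).

1. *The cell of $u_t$ is the cell of $u_1$ plus an independent walk of $t-1$ Bernoulli$(q)$ steps. The law $\mu_t$ is constant on cells and bounded by $w^{-2}$.*
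2. *For each $v$ there is a random integer $v'$ with $\mathbf 1_{\le v}\circ h=\mathbf 1_{\le v'}$. For each $a\in\mathbb Z$, we have $\sum_{v\in\mathbb Z}\mathbb P(v'=a)=1$.*
3. *A composition $H$ of $i\ge1$ independent copies of $h$ satisfies $\mathbb P(H(a)\ne H(a+1))\le C/(w\sqrt i)$ for each $a\in\mathbb Z$.*

*Proof.* A uniform point of cell $c$ moves to the next cell if it exceeds $a_c$, which has probability $q$. Otherwise it stays in its cell. Its new position is uniform in its new cell, independently of the past. This proves the first claim.

We have $v'=a_c$ exactly when $y_c\le v<y_{c+1}$. So for $a$ in cell $c$, the sum in the second claim equals $\mathbb P(a_c=a)\,\mathbb E(y_{c+1}-y_c)=1$.

The first map separates $a$ from $a+1$ with probability $1/w$. It then sends them to independent uniform points of adjacent cells. Until they merge, the difference of their cells is a symmetric walk started at $1$. Its steps are $\pm1$ with probability $q(1-q)\ge3/16$ each, and $0$ otherwise. By reflection, the probability of avoiding $0$ for $i-1$ steps equals the probability that the free walk has displacement $0$ or $1$ after $i-1$ steps. This is $O(i^{-1/2})$. $\blacksquare$

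**Theorem 5.1** (Accumulation of errors). *Let $f$ be the output of the coalescing program. For every lift,*
$$\operatorname{err}_{k\chi}(A^f)^2\ge\Bigl(1-\frac C\kappa\Bigr)\frac{T}{\pi^2k}.$$

*Proof.* Fix $B$ of TT rank at most $k\chi$ and take the forms of Lemma 5.1. Define $D_1=E_1$ and $D_t(\phi)=E_t(\phi)-\mathbb E\,E_{t-1}(\phi\circ h_t)$. By (a) and (c), these forms are positive semidefinite and vanish on constants. With $H_{j,t}=h_t\circ\cdots\circ h_{j+1}$, and $H_{t,t}$ the identity,
$$E_t(\phi)=\sum_{j=1}^t\mathbb E\,D_j(\phi\circ H_{j,t}). \tag{5}$$
Put $d_j=\sum_{v\in\mathbb Z}D_j(\mathbf 1_{\le v})$, a sum with finitely many nonzero terms. By (5) and Lemma 5.2(2),
$$\mathcal E:=\sum_{v\in\mathbb Z}E_T(\mathbf 1_{\le v})=\sum_{j=1}^Td_j .$$

Divide each cell into *blocks* of $b$ consecutive integers. For $v$ in a block $I$, define
$$\beta_v:=\mathbf 1_{\le v}-\frac1b\sum_{v'\in I}\mathbf 1_{\le v'},\qquad\text{and set}\qquad r_t:=\sum_{v\in\mathbb Z}E_t(\beta_v).$$
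Thus $r_t$ measures the error at cut $t$ on the finest scale. Number the points of $I$ by $0,\dots,b-1$. Then $\beta_v$ is supported on the points $1,\dots,b-1$, and direct summation gives
$$\sum_{v\in I}\beta_v(i)\beta_v(i')=\min(i,i')-\frac{ii'}b . \tag{6}$$
This matrix is the inverse of the discrete Dirichlet Laplacian. Its diagonal entries are at most $b/4$, and its eigenvalues are
$$\gamma_i=\frac1{4\sin^2(\pi i/2b)}\ge\frac{b^2}{\pi^2i^2},\qquad1\le i<b .$$

*Step 1: every cut has a fine-scale error.* Let $m_I\le w^{-2}$ be the constant value of $\mu_t$ on $I$, so that $\sum_Im_I=1/b$. Diagonalizing (6) on the blocks with $m_I>0$ gives
$$r_t=\sum_{I,i}m_I\gamma_i\,E_t(\phi_{I,i}),$$
where the $\phi_{I,i}$ are orthonormal in $L^2(\mu_t)$. For $x,\lambda\ge0$ and $e\in[0,1]$, we have $xe\ge\min(x,\lambda)-\lambda(1-e)$. Using (b) and then $w^2m_I\le1$,
$$r_t+(k+1)\lambda\ \ge\ \sum_{I,i}\min(m_I\gamma_i,\lambda)\ \ge\ \frac{w^2}b\sum_{i=1}^{b-1}\min\Bigl(\frac{b^2}{\pi^2w^2i^2},\lambda\Bigr).$$
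The last sum is at least the corresponding integral over $[1,b]$. That integral is at least $2b\sqrt\lambda/(\pi w)-\lambda-b/(\pi^2w^2)$. Optimizing over $\lambda$ and using (4), we obtain
$$r_t\ \ge\ \frac{w^2}{\pi^2(k+1+w^2/b)}-\frac1{\pi^2}\ \ge\ \Bigl(1-\frac C\kappa\Bigr)\frac{w^2}{\pi^2k}. \tag{7}$$

*Step 2: the fine-scale errors at different cuts barely overlap.* Expand $r_t$ by (5). The term $j=t$ is at most $d_t$, because subtracting the mean within each block cannot increase a sum of values of a positive semidefinite form.

Now let $j<t$ and $H=H_{j,t}$. The image of $H$ meets each cell at most once, and each $\beta_v$ is supported in one cell. Hence (6) gives
$$\sum_vD_j(\beta_v\circ H)=\sum_{y\in H(\mathbb Z)}\Bigl(\sum_v\beta_v(y)^2\Bigr)D_j(\mathbf 1_{H^{-1}(y)})\le\frac b4\sum_{y\in H(\mathbb Z)}D_j(\mathbf 1_{H^{-1}(y)}).$$
The sets $H^{-1}(y)$ partition $\mathbb Z$ into finite intervals $(a,a']$, and
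$$D_j(\mathbf 1_{(a,a']})\le2D_j(\mathbf 1_{\le a})+2D_j(\mathbf 1_{\le a'}).$$
Each endpoint occurs twice, so
$$\sum_vD_j(\beta_v\circ H)\le b\sum_a\mathbf 1[H(a)\ne H(a+1)]\,D_j(\mathbf 1_{\le a}).$$
By Lemma 5.2(3), the expectation is at most $Cb\,d_j/(w\sqrt{t-j})$. Summing over $j$ and $t$ and using (4),
$$\sum_{t=1}^Tr_t\le\Bigl(1+\frac{Cb\sqrt T}{w}\Bigr)\sum_{j=1}^Td_j\le\Bigl(1+\frac C\kappa\Bigr)\mathcal E. \tag{8}$$

*Step 3: thresholds outside $V$ contribute little.* By (a), $E_T(\mathbf 1_{\le v})$ is at most both $\mathbb P(u_T\le v)$ and $\mathbb P(u_T>v)$. Therefore
$$\sum_{v\notin V}E_T(\mathbf 1_{\le v})\le\mathbb E\operatorname{dist}(u_T,V).$$
Let $Z$ be the cell of $u_T$, minus the cell of $u_1$, minus $\bar c$. Given $Z$, the state $u_T$ lies outside $V$ with probability at most $|Z|/w$, and its distance from $V$ is at most $w|Z|$. So the right side is at most $\mathbb EZ^2\le T/4$.

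Since $|V|=w^2$, property (d) gives $\|A^f-B\|_F^2\ge w^{-2}(\mathcal E-T/4)$. Combining this with (7), (8) and $w^2\ge\kappa k$ proves the theorem. $\blacksquare$

### 5.3 Consolidated bound on rank inflation

We can now state the main result.

**Theorem 5.2** (Worst-case rank inflation). *There is an absolute constant $C$ such that the following hold for all $N\ge2$ and $0<\varepsilon<1$.*

**(i) Upper bound.** *For every $p$,*
$$\rho(N,p,\varepsilon)\le\frac{N-1}{\pi^2\varepsilon^2}+2.$$

**(ii) Lower bound.** *For every $p$ with $\log^*p\ge CN\varepsilon^{-3}$,*
$$\rho(N,p,\varepsilon)\ge\bigl(1-C\varepsilon^{2/5}\bigr)\frac{N-1}{\pi^2\varepsilon^2}.$$

*Proof.* Part (i) is Theorem 3.1. For part (ii), take the coalescing program with output $f$.

By Kolmogorov's maximal inequality, the walk in Lemma 5.2(1) stays within $\kappa^4\sqrt T$ of its mean except with probability $\kappa^{-8}$. On that event, each $u_t$ lies in a fixed subinterval of its range containing $O(w^2+w\kappa^4\sqrt T)=O(\kappa^7T)$ integers. Follow each $h_t$ by the nearest-point map onto this interval. This gives a monotone program on the same inputs, of width $O(\kappa^7T)$, whose output $f'$ satisfies $\mathbb E(f-f')^2\le\kappa^{-8}$. Each input takes at most $w^{O(w+T)}$ values.

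Apply Theorem 4.1 to $f'$ with $\eta=\kappa^{-8}$. Whenever $\log^*p\ge C\kappa^7T$, we obtain a tensor $A=A^1$ of norm one and TT rank at most $\chi$, with $\|A_\Delta-A^f\|_F\le2\kappa^{-4}$. Since $\sqrt{T/k}=\kappa^{-5/2}$, Theorem 5.1 and the triangle inequality give
$$\operatorname{err}_{k\chi}(A_\Delta)^2\ge\Bigl(1-\frac C\kappa\Bigr)\frac T{\pi^2k}.$$

Choose $k=(1-C'\varepsilon^{2/5})\,T/(\pi^2\varepsilon^2)$ with a sufficiently large absolute constant $C'$. For $\varepsilon$ below an absolute constant, we have $\kappa\ge2$ and $\kappa\asymp\varepsilon^{-2/5}$, and the right side exceeds $\varepsilon^2$. Hence $\chi_\Delta(\varepsilon)>k\chi$. Also $\kappa^7=O(\varepsilon^{-3})$, which gives the condition on $p$. For the remaining $\varepsilon$, the claim is trivial once $C$ is large enough. $\blacksquare$

**Corollary 5.1** (No bound in terms of the tolerance alone). *For each sufficiently small $\varepsilon$ there is $c_\varepsilon>0$ such that, for all large $p$,*
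$$c_\varepsilon\log^*p\ \le\ \sup_N\rho(N,p,\varepsilon)\ \le\ C\varepsilon^{-2}\log^2p .$$

*Proof.* Use Theorem 3.2 for the upper bound. For the lower bound, take the largest $N$ allowed in Theorem 5.2(ii). $\blacksquare$

## 6 Application to Quantum Learning Models

For a quantum model $g$ on a patch with center $x_0$ and radius $r$, the box tensor is $A[\alpha]=r^{|\alpha|}\partial^\alpha g(x_0)$. Its padding $A_\Delta$ is the embedded Taylor tensor $A^\star$ of [1].

The box tensor need not have low rank exactly. Let $\chi_{\mathrm{box}}(\varepsilon)$ be the least $K$ with $\operatorname{err}_K(A)\le\varepsilon\|A\|_F$. A best approximation of that rank has norm at most $\|A\|_F$, and padding is a contraction. Applying Theorem 3.1 to this approximation gives, for every model and every degree,
$$\chi_\Delta(2\varepsilon)\le\Bigl(\frac{N-1}{\pi^2\varepsilon^2}+2\Bigr)\chi_{\mathrm{box}}(\varepsilon).$$

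Restricting to quantum models does not improve the worst case, because every tensor is a multiple of the box tensor of such a model. By a Vandermonde argument in each variable, any $A$ is the box tensor of a real trigonometric polynomial $\sum_{\omega\in\{-p,\dots,p\}^N}c_\omega e^{i\omega\cdot x}$. Prepare the uniform superposition of the states $|\omega\rangle$, apply $|\omega\rangle\mapsto e^{-i\omega\cdot x}|\omega\rangle$, and measure the Hermitian part of $\sum_\omega c_\omega|\omega\rangle\langle0|$. The output is proportional to the polynomial, and rank inflation is invariant under scaling.

## 7 Discussion

At a fixed tolerance, rank inflation is bounded if the dimension is bounded, if the degree is bounded, or if the tensor is separable. In general it is unbounded, and Theorem 5.2 gives its leading term. For the extremal tensors, the TT-SVD estimate of Lemma 2.1 is asymptotically attained even by the best approximation. Every cut contributes its full error.

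At the degrees $p\le4$ tested in [1], the elementary factor $p+1$ is the relevant bound, and the ratios reported there for separable functions are of that size. Theorem 3.3 shows that this inflation saturates as $p$ grows. The tensors behind Theorem 5.2(ii) have tower-size degree and bond dimension, and Theorem 3.2 shows that any examples attaining the bound need $\log p=\Omega(\sqrt N)$.

Two questions remain open. Corollary 5.1 leaves a wide gap in the dependence on $p$. We also do not know whether Theorem 3.3 extends to every fixed TT rank $\chi\ge2$.

## A Appendix: Indistinguishable Subsequences

We prove Lemma 4.1 by the recursion of [14, Sec. 4], in which one sequence supplies the logarithmic gap sizes of the next.

*Proof of Lemma 4.1.* Put $M_1=1$ and $M_{m+1}=2R^{M_m+1}$. We construct a sequence of length $m$ bounded by $M_m$. For $m=1$, take the constant $1$.

Suppose that $Y_1<\dots<Y_m\le M_m$ has been constructed. Given $Y$, draw independent integers $Z_0$, uniform on $[1,R^{M_m+1}]$, and $Z_i$, uniform on $[1,R^{Y_i}]$ for $1\le i\le m$. The new sequence is
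$$X_i=Z_0+\dots+Z_i,\qquad0\le i\le m.$$
It is strictly increasing and bounded by $R^{M_m+1}+2R^{M_m}\le M_{m+1}$.

Consider a proper subsequence with indices $i_0<\dots<i_l$, so that $l+1\le m$. Describe it by its first term and its successive differences. Condition on $Y$ and on every $Z_i$ with $i\notin\{0,i_1,\dots,i_l\}$. The first term is then $Z_0$ shifted by at most $2R^{M_m}$. The $j$-th difference is $Z_{i_j}$ shifted by at most $2R^{Y_{i_j}-1}$. Each shift changes a uniform law by at most $2/R$ in total variation.

The description is therefore within $2m/R$ of $(Z_0,Z_{i_1},\dots,Z_{i_l})$. This vector is obtained from $(Y_{i_1},\dots,Y_{i_l})$ by a randomization that does not depend on the indices. So any two subsequences of $X$ of equal length are within
$$\frac{2m^2}R+\frac{4m}R\le\frac{2(m+1)^2}R$$
of each other, which completes the induction.

Each step multiplies a common denominator of the probabilities by $R^{(m+1)(M_m+1)}$. By induction, the sequence of length $m$ can be defined on a uniform space of size $R^{m^2M_m}$. Finally, $M_m\ge R$ for $m\ge2$, so each later step increases $\log^*M_m$ by $O(1)$. This gives the size bound. $\blacksquare$
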